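\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\IF}{\textup{IF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PX}{P^{\mathcal{X}}}
\newcommand{\QX}{Q^{\mathcal{X}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfi}[thm]{Definition}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{Influence Functions of Localized Support Vector Machines:\\
A Necessary and Sufficient Condition on the Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
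Localized support vector machines learn one predictor on each of several regions of the input space and combine the results. Their influence function is known to exist for every distribution if the loss is convex, Lipschitz continuous, and has a bounded continuous second derivative. This article determines exactly which convex Lipschitz losses give an influence function for every distribution. Apart from losses for which all predictors vanish, they are the differentiable losses whose one-sided second derivatives exist in $[0,\infty]$ and satisfy a maximal inequality of Muckenhoupt type. The condition admits Huber's loss and some losses with unbounded curvature. It excludes the hinge loss, the pinball loss and even some infinitely differentiable losses, for which there are counterexamples with a Gaussian kernel. We also give sharp bounds on the influence function in terms of the probabilities of the regions.
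\end{abstract}

\section{Introduction}

This paper is about the robustness of support vector machines (SVMs) for classification and regression, and of localized SVMs in the sense of \citet{DC18}. We refer to \citet{SC08} for a general introduction. Robustness is measured by the influence function of \citet{Hampel74}, the derivative of the predictor with respect to a small amount of contamination. Since the distribution of the data is unknown, one wants guarantees which hold for all distributions.

Our starting point is \citet{Dumpert19}, who gave such a guarantee for localized SVMs with a convex Lipschitz loss whose second derivative is continuous and bounded. The underlying results for global SVMs \citep{CS04,CS07,CVS09} also require two continuous derivatives, and so does the theorem of \citet{Hable12} on Hadamard differentiability. Less smooth losses were treated by \citet{CV08} and \citet{CH10}, but under conditions on the distribution. \citet{KC22} bound the change of a localized SVM for every convex Lipschitz loss; such bounds do not decide whether a derivative exists. Influence functions of constrained kernel estimators are studied by \citet{ZXS24}.

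We replace the smoothness assumption by a condition on the loss which is both sufficient (Theorem~\ref{existence}) and necessary (Theorem~\ref{necessity} and Corollary~\ref{characterization}). To our knowledge this characterization is new even for a single region. We also sharpen the upper bound of \citet{Dumpert19}, and show that it needs an additional factor if the contamination acts on the global distribution (Theorem~\ref{upperbound}). Sections~\ref{svm} and~\ref{local} collect what we need about SVMs and localization. Section~\ref{results} contains the results and their proofs, and Section~\ref{summary} is a summary.

\section{Prerequisites}

\subsection{Support Vector Machines}\label{svm}

The input space $\X$ and the output space $\Y$ are measurable spaces; usually $\Y$ is a closed subset of $\R$. \textbf{Throughout, the loss $L:\Y\times\R\to[0,\infty[$ is measurable, convex and Lipschitz continuous.} That is, each $L(y,\cdot)$ is convex and $|L(y,t)-L(y,s)|\le |L|_1|t-s|$ for all $y,t,s$. Derivatives $L'$ and subdifferentials $\partial L$ refer to the last argument. The shifted loss is $L^*(y,t):=L(y,t)-L(y,0)$.

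Let $k$ be a kernel on $\X$ with reproducing kernel Hilbert space (RKHS) $H$ and feature map $\Phi(x):=k(\cdot,x)$. \textbf{All kernels are measurable and bounded}, i.e. $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$. Every $f\in H$ is then measurable, $f(x)=\langle f,\Phi(x)\rangle_H$, and $\|f\|_\infty\le\|k\|_\infty\|f\|_H$. For a distribution $P$ on $\X\times\Y$ and $\lambda>0$, the regularized risk
\[
\Risk_P(f):=\int L^*(y,f(x))\,dP(x,y)+\lambda\|f\|_H^2
\]
is finite, continuous and strongly convex on $H$. Its unique minimizer $f_P$ is the SVM, and
\begin{equation}\label{growth}
\Risk_P(f)\ge \Risk_P(f_P)+\lambda\|f-f_P\|_H^2\qquad\text{for all }f\in H.
\end{equation}
The marginal distribution on $\X$ is denoted by $\PX$. For a second distribution $Q$ and $\eps\in\,]0,1[$ we write
\begin{equation}\label{quotient}
P^\eps:=(1-\eps)P+\eps Q,\qquad h_\eps:=\frac{f_{P^\eps}-f_P}{\eps},\qquad \Lambda:=\frac{|L|_1\|k\|_\infty^2}{\lambda}.
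\end{equation}

The next two propositions are known. The first is the stability argument of \citet{BE02}, and the second is a case of the representer theorem \citep[Theorem~7]{CVS09}. We include short proofs of the versions we use.

\begin{prp}\label{stability}
For all $P$, $Q$ and $\eps$ we have $\|h_\eps\|_H\le\lambda^{-1}|L|_1\|k\|_\infty$, $\|h_\eps\|_\infty\le\Lambda$ and $\|f_P\|_\infty\le\Lambda/2$.
\end{prp}

\begin{proof}
Adding (\ref{growth}) for $P$ and for $P^\eps$ gives
\[
2\lambda\eps^2\|h_\eps\|_H^2\le\eps\int \big(L(y,f_{P^\eps}(x))-L(y,f_P(x))\big)\,d(P-Q)\le 2\eps^2|L|_1\|k\|_\infty\|h_\eps\|_H .
\]
Taking $f=0$ in (\ref{growth}) gives $2\lambda\|f_P\|_H^2\le|L|_1\|k\|_\infty\|f_P\|_H$.
\end{proof}

A distribution is called discrete if it has the form $P=\sum_j\pi_j\delta_{(x_j,y_j)}$ with at most countably many weights $\pi_j>0$. We call the points $(x_j,y_j)$ its atoms. They need not be distinct.

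\begin{prp}\label{optimality}
Let $P$ be discrete and $f\in H$. Then $f=f_P$ if and only if there are $\ell_j\in\partial L(y_j,f(x_j))$ with $2\lambda f+\sum_j\pi_j\ell_j\Phi(x_j)=0$.
\end{prp}

\begin{proof}
The set of all vectors $2\lambda f+\sum_j\pi_j\ell_j\Phi(x_j)$ with $\ell_j\in\partial L(y_j,f(x_j))$ is convex. It is compact, being a continuous image of a product of compact intervals. By dominated convergence, its support function is the directional derivative of $\Risk_P$ at $f$. This function is nonnegative if and only if the set contains $0$.
\end{proof}

\subsection{Localized approaches and regionalization}\label{local}

We use the construction of \citet{DC18}, without topological assumptions on the regions.
\begin{itemize}
\item[\textbf{(R)}] The regions $\X_1,\ldots,\X_B$ are fixed measurable sets which cover $\X$. They may overlap.
\item[\textbf{(W)}] The weights $w_b:\X\to[0,1]$ are measurable, $w_b$ vanishes outside $\X_b$, and $\sum_b w_b=1$.
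\end{itemize}
Each region has its own kernel $k_b$ on $\X_b$, RKHS $H_b$ and parameter $\lambda_b>0$. We put $\Lambda_b:=|L|_1\|k_b\|_\infty^2/\lambda_b$. For distributions $P$ and $Q$ let
\[
p_b:=P(\X_b\times\Y),\qquad q_b:=Q(\X_b\times\Y).
\]
If these numbers are positive, $P_b$ and $Q_b$ denote the conditional distributions on $\X_b\times\Y$. We call $P$ \emph{admissible} if all $p_b$ are positive; otherwise $P$ does not determine all local predictors. With $f_{b,P_b}\in H_b$ denoting the SVM on the $b$-th region, the composed predictor is
\[
f^{comp}_P:=\sum_{b=1}^B w_b\,f_{b,P_b}.
\]

Conditioning changes the level of contamination. If $q_b=0$, then $(P^\eps)_b=P_b$. If $q_b>0$, the restriction of $P^\eps$ to $\X_b\times\Y$ is $(1-\eps)p_bP_b+\eps q_bQ_b$, and therefore
\begin{equation}\label{locallevel}
(P^\eps)_b=(1-\eps_b)P_b+\eps_bQ_b,\qquad \eps_b:=\frac{\eps q_b}{(1-\eps)p_b+\eps q_b},\qquad \lim_{\eps\searrow0}\frac{\eps_b}{\eps}=\frac{q_b}{p_b}.
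\end{equation}

\section{Robustness in terms of the influence function}\label{results}

Because of (\ref{locallevel}), we have to distinguish between contaminating $P$ and contaminating each affected region at the same level.

\begin{dfi}\label{defIF}
Let $P$ be admissible. The influence function of the composed predictor in the direction of a distribution $Q$, and its regionwise version, are the limits
\begin{align*}
\IF^{comp}(Q;P)&:=\lim_{\eps\searrow0}\frac{f^{comp}_{(1-\eps)P+\eps Q}-f^{comp}_P}{\eps},\\
\IF^{reg}(Q;P)&:=\lim_{\eps\searrow0}\ \sum_{b:\,q_b>0}w_b\,\frac{f_{b,(1-\eps)P_b+\eps Q_b}-f_{b,P_b}}{\eps},
\end{align*}
provided that they exist.
\end{dfi}

Hampel's definition is the first one with a Dirac measure $Q=\delta_z$. The choice of topology will not matter: we prove existence with uniform convergence on $\X$, and in our counterexamples convergence fails at an atom of $\PX$.

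\citet{Dumpert19} defines the influence function by the first limit, but his proofs work with the second. In our notation they give the following result, which we recall for comparison only.

\begin{prp}[{\citealp[Theorems~3.4 and~3.5, Corollary~3.6]{Dumpert19}}]\label{known}
Suppose that the regions are complete separable metric spaces, $\Y\subset\R$ is closed, the kernels are continuous, and $L$ is twice continuously differentiable in its last argument with $\sup_{y,t}L''(y,t)<\infty$. Then $\IF^{reg}(Q;P)$ exists in $L^\infty(\PX)$, and its norm is at most $2\sum_{b=1}^B\|w_b\|_\infty\Lambda_b$.
\end{prp}

To state our conditions, call a pair $(y,t)$ \emph{smooth} if $L(y,\cdot)$ is differentiable at $t$. For a smooth pair and $s\ne0$ put
\[
D(y,t,s):=\max\left\{\frac{\ell-L'(y,t)}{s}\ :\ \ell\in\partial L(y,t+s)\right\}\ \in\ \left[0,\frac{2|L|_1}{|s|}\right].
\]
For a differentiable loss this is the ordinary difference quotient of $L'(y,\cdot)$.
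\begin{itemize}
\item[\textbf{(L1)}] Every pair $(y,t)$ is smooth.
\item[\textbf{(L2)}] For every smooth pair, both limits $L''_\pm(y,t):=\lim_{s\searrow0}D(y,t,\pm s)$ exist in $[0,\infty]$.
\item[\textbf{(L3)}] For every $T>0$ there is a $C_T<\infty$ such that, for both signs and all smooth pairs with $|t|\le T$,
\[
\sup_{s>0}D(y,t,\pm s)\le C_T\big(1+L''_\pm(y,t)\big).
\]
\end{itemize}
These conditions involve only the loss. The one-sided second derivatives may differ and may be infinite. If $L'(y,\cdot)$ is absolutely continuous, the supremum in \textbf{(L3)} is a one-sided Hardy--Littlewood maximal function of $L''(y,\cdot)$. Thus \textbf{(L3)} is a local version of the $A_1$ condition of \citet{Muck72} for the weight $1+L''(y,\cdot)$, required at every point and uniformly in $y$.

We write $v^\pm:=\max\{\pm v,0\}$ and use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

\begin{thm}[Existence]\label{existence}
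Let $L$ fulfil \textbf{(L1)} to \textbf{(L3)}. For every admissible $P$ and every $Q$, both limits in Definition~\ref{defIF} exist uniformly on $\X$, and
\begin{equation}\label{formula}
\IF^{comp}(Q;P)=\sum_{b:\,q_b>0}\frac{q_b}{p_b}\,w_b\,\IF_b,\qquad \IF^{reg}(Q;P)=\sum_{b:\,q_b>0}w_b\,\IF_b .
\end{equation}
Here $\IF_b$ is the unique minimizer over $h\in H_b$ of
\begin{equation}\label{G}
G_b(h):=\lambda_b\|h\|_{H_b}^2+\int L'\,h\;d(Q_b-P_b)+\frac12\int\Big(L''_+\,(h^+)^2+L''_-\,(h^-)^2\Big)\,dP_b,
\end{equation}
where $h$ is evaluated at $x$ and the derivatives of $L$ at $(y,f_{b,P_b}(x))$. If moreover $L''_+=L''_-$, then $\IF^{comp}(Q;P)$ is a linear function of $Q-P$ which is continuous in total variation.
\end{thm}

The implicit function theorem, on which Proposition~\ref{known} rests, is not available here. We use instead the variational convergence of second-order difference quotients, a technique due to \citet{Rock90} and \citet{Do92}; see also \citet{AB18}.

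\begin{proof}[Proof of Theorem~\ref{existence}]
We first consider one region and drop the index $b$. Let $f:=f_P$ and $T>\|f\|_\infty$. For $z=(x,y)$ and $v\in\R$ define
\begin{align*}
r_\eps(z,v)&:=\eps^{-2}\big(L(y,f(x)+\eps v)-L(y,f(x))-\eps vL'(y,f(x))\big)\ \ge0,\\
r_0(z,v)&:=\tfrac12\big(L''_+(y,f(x))(v^+)^2+L''_-(y,f(x))(v^-)^2\big).
\end{align*}
Both vanish at $v=0$. For $v\neq0$ we have $r_\eps(z,v)=v^2\int_0^1u\,D(y,f(x),\eps uv)\,du$. Hence \textbf{(L2)} yields
\begin{equation}\label{rlimit}
\lim_{\eps\searrow0}r_\eps(z,v)=r_0(z,v),\qquad \liminf_{\eps\searrow0,\ v'\to v}r_\eps(z,v')\ge r_0(z,v),
\end{equation}
and \textbf{(L3)} yields
\begin{equation}\label{rdom}
r_\eps(z,v)\le C_T\big(\tfrac12v^2+r_0(z,v)\big).
\end{equation}

By \textbf{(L1)} and dominated convergence, the minimizer $f$ satisfies $2\lambda\langle f,h\rangle_H+\int L'h\,dP=0$ for all $h\in H$. It follows that
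\begin{align*}
G_\eps(h)&:=\eps^{-2}\big(\Risk_{P^\eps}(f+\eps h)-\Risk_{P^\eps}(f)\big)\\
&\phantom{:}=\lambda\|h\|_H^2+\int L'h\,d(Q-P)+(1-\eps)\int r_\eps(z,h(x))\,dP+\int\eps\, r_\eps(z,h(x))\,dQ .
\end{align*}
The quotient $h_\eps$ from (\ref{quotient}) minimizes $G_\eps$. For fixed $h$, the last integrand is at most $2|L|_1\|h\|_\infty$ and tends to $0$ by \textbf{(L1)}. If $G(h)<\infty$, then (\ref{rdom}) provides a $P$-integrable majorant of $r_\eps(z,h(x))$. Therefore
\begin{equation}\label{recovery}
G_\eps(h)\to G(h)\qquad\text{whenever }G(h)<\infty.
\end{equation}

Let $\eps_n\searrow0$. By Proposition~\ref{stability}, after passing to a subsequence, $h_{\eps_n}$ converges weakly, and hence pointwise, to some $\bar h\in H$. The linear term of $G_\eps$ is weakly continuous and the last term is nonnegative. So Fatou's lemma and (\ref{rlimit}) give
\[
\liminf_n\big(G_{\eps_n}(h_{\eps_n})-\lambda\|h_{\eps_n}\|_H^2\big)\ge G(\bar h)-\lambda\|\bar h\|_H^2 .
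\]
Together with (\ref{recovery}), this shows for every $h$ with $G(h)<\infty$ that
\[
G(\bar h)+\lambda\Big(\limsup_n\|h_{\eps_n}\|_H^2-\|\bar h\|_H^2\Big)\le\limsup_nG_{\eps_n}(h_{\eps_n})\le G(h).
\]
The bracket is nonnegative and $G(0)=0$. Thus $G(\bar h)$ is finite and $\bar h$ minimizes $G$. The minimizer is unique, since $G$ is strongly convex. Taking $h=\bar h$ shows that the bracket vanishes, so $h_{\eps_n}\to\bar h$ in norm. The limit does not depend on the sequence, and hence $h_\eps\to\bar h$ in $H$ and uniformly.

Applying this on each region with $q_b>0$ proves the formula for $\IF^{reg}$. The formula for $\IF^{comp}$ then follows from (\ref{locallevel}).

Finally let $L''_+=L''_-=:L''$. The space $E_b:=\{h\in H_b:\int L''h^2\,dP_b<\infty\}$ with inner product $2\lambda_b\langle h,g\rangle_{H_b}+\int L''hg\,dP_b$ is complete by Fatou's lemma. The minimizer of $G_b$ is the Riesz representative in $E_b$ of the functional $g\mapsto-\int L'g\,d(Q_b-P_b)$. It therefore depends linearly and continuously on $Q_b-P_b$. It remains to note that
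\[
\frac{q_b}{p_b}(Q_b-P_b)=\frac1{p_b}\Big((Q-P)|_{\X_b\times\Y}-(Q-P)(\X_b\times\Y)\,P_b\Big).
\]
The right-hand side is linear and continuous in $Q-P$, and it vanishes if $q_b=0$.
\end{proof}

In this proof, \textbf{(L3)} only serves to justify dominated convergence. Nevertheless it cannot be weakened, and neither can \textbf{(L1)} or \textbf{(L2)}. We show this for a prescribed kernel and a prescribed regionalization, under two nondegeneracy assumptions. The first says that the loss can push a prediction away from $0$ in both directions, as the usual losses for classification and regression do.
\begin{itemize}
\item[\textbf{(L0)}] There are $\bar y_1,\bar y_2\in\Y$ with $\partial L(\bar y_1,0)\subset\,]-\infty,0[$ and $\partial L(\bar y_2,0)\subset\,]0,\infty[$.
\end{itemize}
The second concerns the kernel. We call $\xi:[-1,1]\to\X$ a \emph{regular curve} for $k$ if $\Phi\circ\xi:[-1,1]\to H$ is continuously differentiable and $(\Phi\circ\xi)(0)$ and $(\Phi\circ\xi)'(0)$ are linearly independent. For a Gaussian RBF kernel on $\R^d$, every nondegenerate line segment is a regular curve. Indeed, the feature map is continuously differentiable \citep[Lemma~4.34]{SC08}, and the two vectors are nonzero and orthogonal.

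\begin{thm}[Necessity]\label{necessity}
Let $L$ fulfil \textbf{(L0)}. Suppose that $\X_1$ contains no other region, and that $k_1$ has a regular curve in $\X_1$ along which $w_1=1$.
\begin{itemize}
\item[(a)] If one of \textbf{(L1)} to \textbf{(L3)} fails, then for every sufficiently small $\lambda_1>0$ there are a discrete admissible $P$, an atom $z$ of $P$ and an atom $x$ of $\PX$ such that, for $Q=\delta_z$, neither limit in Definition~\ref{defIF} exists at the point $x$.
\item[(b)] If \textbf{(L1)} to \textbf{(L3)} hold but $L''_+\ne L''_-$ at some pair, then for every sufficiently small $\lambda_1>0$ there is an admissible $P$ with finitely many atoms for which $Q\mapsto\IF^{comp}(Q;P)$ is not affine.
\end{itemize}
\end{thm}

Some restriction on $\lambda_1$ is needed. For example, if $\Lambda_1<2$, every SVM on $\X_1$ takes its values in $]-1,1[$, where the hinge loss is affine. Small values of $\lambda_1$ are the relevant ones, since the consistency theorem of \citet{DC18} lets the regularization parameters tend to zero.

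The proof uses the following lemma on a single region. It constructs a distribution whose SVM evaluates the loss exactly at a prescribed sequence of pairs, together with contaminations which push all these predictions in the same direction.

\begin{lem}\label{probe}
Let $L$ fulfil \textbf{(L0)}, let $k$ have a regular curve, and let $t_0\in\R$. For every sufficiently small $\lambda>0$ there is a $c\in\,]0,1[$ with the following property. Let $N=\{1\}$ or $N=\N$. For $n\in N$, let $(y_n,t_n)$ be smooth pairs with $|t_n-t_0|\le c$, and let $\pi_n>0$ with $\sum_n\pi_n\le c$.

Then there are a discrete distribution $P$ whose inputs lie on the curve, atoms $x_n$ of $\PX$, atoms $z_+,z_-$ of $P$, and numbers
\[
\mu_{m,+}\ge c,\qquad \mu_{m,-}\le-c,\qquad c\le K_{mn}\le 1/c\qquad(m,n\in N)
\]
such that, for every $\theta\in[0,1]$ and $Q=\theta\delta_{z_+}+(1-\theta)\delta_{z_-}$, the quotient (\ref{quotient}) satisfies
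\begin{equation}\label{key}
h_\eps(x_m)+\sum_{n\in N}\pi_nK_{mn}\,d_{n,\eps}=\theta\mu_{m,+}+(1-\theta)\mu_{m,-}+o(1)\qquad(\eps\searrow0)
\end{equation}
uniformly in $m\in N$, with suitable
\begin{equation}\label{dne}
d_{n,\eps}\in\eps^{-1}\big(\partial L(y_n,t_n+\eps h_\eps(x_n))-L'(y_n,t_n)\big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{probe}]
We write $u$ instead of $\xi(u)$. Every $f\in H$ is then continuously differentiable on $[-1,1]$, and convergence in $H$ implies convergence in $C^1[-1,1]$.

\emph{Step 1: a distribution with four atoms.}
By \textbf{(L0)}, for all $t$ near $0$ the subgradients of $L(\bar y_1,\cdot)$ at $t$ are negative and those of $L(\bar y_2,\cdot)$ are positive. The right derivatives of these two functions are monotone, hence differentiable almost everywhere. Choose a small $\sigma>0$ such that both right derivatives are differentiable at $\sigma_1:=-\sigma$ and at $\sigma_2:=\sigma$. For $i,j\in\{1,2\}$ there are then numbers $\ell_{ij}$ and $a_{ij}\in[0,\infty[$ with $\ell_{i1}<0<\ell_{i2}$ and
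\begin{equation}\label{anchor}
\sup\big\{|\ell-\ell_{ij}-a_{ij}s|:\ell\in\partial L(\bar y_j,\sigma_i+s)\big\}=o(|s|)\qquad(s\to0).
\end{equation}
In particular $\partial L(\bar y_j,\sigma_i)=\{\ell_{ij}\}$.

For $\nu>0$ put $u_1:=-\nu$, $u_2:=\nu$ and $V:=\operatorname{span}\{\Phi(u_1),\Phi(u_2)\}$. As $\nu\searrow0$, the vectors $(\Phi(u_1)+\Phi(u_2))/2$ and $(\Phi(u_2)-\Phi(u_1))/(2\nu)$ converge to the linearly independent vectors $\Phi(0)$ and $\Phi'(0)$. For small $\nu$ there is thus a unique $\psi_\nu\in V$ whose inner products with the two vectors are $0$ and $1$, respectively. It satisfies $\psi_\nu(u_i)=u_i$ and converges in $H$ to a function $\psi$ with $\psi'(0)=1$. Consequently there is a compact interval $I$ around $0$ such that $k>0$ on $I\times I$ and $\psi_\nu'\ge1/2$ on $I$ for all small $\nu$. We fix $\nu$ so small that $u_1,u_2\in I$ and that $f_0:=\sigma\psi_\nu/\nu$ satisfies
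\[
f_0(u_i)=\sigma_i,\qquad f_0'\ge1\ \text{on }I,\qquad f_0(I)\supset[t_0-1,t_0+1].
\]
Let $f_0^{-1}$ be the inverse of $f_0|_I$, put $x_0:=f_0^{-1}(t_0)$, and write $f_0=\sum_i\alpha^0_i\Phi(u_i)$.

Now fix any $\lambda>0$ so small that $\ell_{i1}<-4\lambda\alpha^0_i<\ell_{i2}$ for $i=1,2$. The equations
\[
\omega^0_{i1}+\omega^0_{i2}=\tfrac12,\qquad \omega^0_{i1}\ell_{i1}+\omega^0_{i2}\ell_{i2}=-2\lambda\alpha^0_i
\]
have unique solutions $\omega^0_{ij}$, and these are positive. By Proposition~\ref{optimality}, $f_0$ is the SVM of $\sum_{i,j}\omega^0_{ij}\delta_{(u_i,\bar y_j)}$.

\emph{Step 2: inserting the prescribed pairs.}
Let $c$ be small, and let $(y_n,t_n)$ and $\pi_n$ be as in the statement. The constants in $O(c)$ below depend only on the objects fixed in Step~1. Put $\beta_n:=-\pi_nL'(y_n,t_n)/(2\lambda)$, so that $\sum_n|\beta_n|=O(c)$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. For $\mathbf x=(x_n)\in I^N$ define
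\[
e_{\mathbf x}:=\sum_n\beta_n\Pi\Phi(x_n)\in H,\qquad F(\mathbf x):=\Big(f_0^{-1}\big(t_n-e_{\mathbf x}(x_n)\big)\Big)_{n\in N}.
\]
The map $\Phi$ is bounded and Lipschitz continuous on $I$, and $f_0^{-1}$ has Lipschitz constant at most $1$. For small $c$, therefore, $F$ maps $I^N$ into itself and has Lipschitz constant $O(c)<1$ in the supremum metric. Let $\mathbf x$ be its fixed point and put $f:=f_0+e_{\mathbf x}$. Functions in $V^\perp$ vanish at $u_1$ and $u_2$, so
\[
f(x_n)=t_n,\qquad f(u_i)=\sigma_i,\qquad \sup_n|x_n-x_0|=O(c).
\]
Moreover $f=\sum_i\alpha_i\Phi(u_i)+\sum_n\beta_n\Phi(x_n)$ with $\alpha_i=\alpha_i^0+O(c)$. The solutions of
\[
\omega_{i1}+\omega_{i2}=\tfrac12\Big(1-\sum_n\pi_n\Big),\qquad \omega_{i1}\ell_{i1}+\omega_{i2}\ell_{i2}=-2\lambda\alpha_i
\]
satisfy $\omega_{ij}=\omega^0_{ij}+O(c)$ and are positive for small $c$. Hence
\[
P:=\sum_{i,j}\omega_{ij}\,\delta_{(u_i,\bar y_j)}+\sum_n\pi_n\,\delta_{(x_n,y_n)}
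\]
is a distribution, and $f=f_P$ by Proposition~\ref{optimality}.

\emph{Step 3: contamination.}
Let $Q=\sum_{i,j}\theta_{ij}\delta_{(u_i,\bar y_j)}$ be any distribution on the four atoms of Step~1. Take the equation of Proposition~\ref{optimality} for $P^\eps$, subtract $1-\eps$ times the equation for $P$, and divide by $\eps$. This gives
\begin{multline*}
2\lambda h_\eps+(1-\eps)\Big(\sum_{i,j}\omega_{ij}\frac{\ell^\eps_{ij}-\ell_{ij}}{\eps}\Phi(u_i)+\sum_n\pi_nd_{n,\eps}\Phi(x_n)\Big)\\
=-2\lambda f-\sum_{i,j}\theta_{ij}\ell^\eps_{ij}\Phi(u_i)
\end{multline*}
with $\ell_{ij}^\eps\in\partial L(\bar y_j,\sigma_i+\eps h_\eps(u_i))$ and $d_{n,\eps}$ as in (\ref{dne}). Define
\[
Ah:=\sum_{i,j}\omega_{ij}a_{ij}h(u_i)\Phi(u_i),\qquad g_{ij}:=-2\lambda f-\ell_{ij}\Phi(u_i).
\]
The operator $A$ is self-adjoint and positive semidefinite, so $U:=(2\lambda\,\mathrm{id}+A)^{-1}$ exists and is positive definite. We divide the equation by $1-\eps$ and use (\ref{anchor}) and the boundedness of $h_\eps$. The result is
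\[
(2\lambda\,\mathrm{id}+A)h_\eps+\sum_n\pi_nd_{n,\eps}\Phi(x_n)=\sum_{i,j}\theta_{ij}g_{ij}+o(1)\qquad\text{in }H.
\]
Taking the inner product with $U\Phi(x_m)$ gives, uniformly in $m$,
\begin{equation}\label{prekey}
h_\eps(x_m)+\sum_n\pi_nK_{mn}d_{n,\eps}=\sum_{i,j}\theta_{ij}\mu_{m,ij}+o(1),
\end{equation}
where $K_{mn}:=\langle U\Phi(x_m),\Phi(x_n)\rangle_H$ and $\mu_{m,ij}:=\langle U\Phi(x_m),g_{ij}\rangle_H$.

\emph{Step 4: signs.}
Define $A^0$, $U^0$ and $g^0_{ij}$ in the same way from $\omega^0_{ij}$ and $f_0$, and put $\phi:=U^0\Phi(x_0)$. By Step~2, uniformly in $m$ and $n$,
\[
K_{mn}=\langle\phi,\Phi(x_0)\rangle_H+O(c),\qquad \mu_{m,ij}=\langle\phi,g^0_{ij}\rangle_H+O(c).
\]
The number $\langle\phi,\Phi(x_0)\rangle_H$ is positive, since $\Phi(x_0)\neq0$.

Suppose that all four numbers $\langle\phi,g^0_{ij}\rangle_H$ were zero. Since $g^0_{i1}-g^0_{i2}=(\ell_{i2}-\ell_{i1})\Phi(u_i)$, we would have $\phi(u_1)=\phi(u_2)=0$. Then $A^0\phi=0$, so $\Phi(x_0)=2\lambda\phi$ and $k(u_1,x_0)=0$. This contradicts the choice of $I$. On the other hand $\sum_{i,j}\omega^0_{ij}g^0_{ij}=0$. So one of the four numbers is positive and one is negative. Let $z_+$ and $z_-$ be the corresponding atoms. For small $c$ the claimed inequalities hold, and (\ref{prekey}) gives (\ref{key}).
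\end{proof}

\begin{proof}[Proof of Theorem~\ref{necessity}]
It suffices to treat the first region alone, with a distribution from Lemma~\ref{probe}. Indeed, if $B>1$, we mix this distribution in equal parts with a distribution that has one atom in each $(\X_b\setminus\X_1)\times\Y$, $b\ge2$. The mixture is admissible and has the desired conditional distribution on $\X_1\times\Y$. Along the curve the composed predictor equals the first local SVM, and (\ref{locallevel}) only replaces $\eps$ by $2\eps/(1+\eps)$. We therefore drop the index of the region. Replacing $L(y,t)$ by $L(y,-t)$ changes the sign of every SVM, preserves \textbf{(L0)}, and interchanges the two signs in \textbf{(L2)} and \textbf{(L3)}. So a violation of one of these conditions may be assumed to occur for the sign $+$.

We use the monotonicity of the subdifferential in the following form. If $(y,t)$ is smooth, $d\in\eps^{-1}(\partial L(y,t+\eps v)-L'(y,t))$ and $v'>0$, then $vd\ge0$ and
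\begin{equation}\label{mono}
d\le v'D(y,t,\eps v')\ \text{ if }v\le v',\qquad d\ge v'D(y,t,\eps v')\ \text{ if }v>v'.
\end{equation}

\emph{Step 1: condition \textbf{(L2)} and part (b).}
Let $(y_1,t_1)$ be smooth. Apply Lemma~\ref{probe} with $N=\{1\}$, $t_0=t_1$ and $\pi_1=c$, and put $\mu:=\theta\mu_{1,+}+(1-\theta)\mu_{1,-}$. Suppose that $\mu>0$ and that $h_\eps(x_1)$ converges to some $v$. By (\ref{key}), $d_{1,\eps}$ converges to some $d$ with $v+\pi_1K_{11}d=\mu$. As $vd\ge0$, both $v$ and $d$ are nonnegative, and they are not both zero. By (\ref{mono}),
\[
\liminf_{s\searrow0}D(y_1,t_1,s)\ge\frac d{v'}\quad(v'>v),\qquad\limsup_{s\searrow0}D(y_1,t_1,s)\le\frac d{v'}\quad(0<v'<v).
\]
Thus $L''_+(y_1,t_1)$ exists and equals $d/v\in[0,\infty]$, which means that
\begin{equation}\label{onepoint}
v=\frac{\mu}{1+\pi_1K_{11}L''_+(y_1,t_1)}.
\end{equation}
If the limit $L''_+(y_1,t_1)$ does not exist, we conclude that $h_\eps(x_1)$ does not converge for $Q=\delta_{z_+}$. This proves (a) when \textbf{(L2)} fails.

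In the situation of (b), choose $(y_1,t_1)$ with $L''_+\neq L''_-$. The limit $v$ exists for all $\theta$ by Theorem~\ref{existence}. It is given by (\ref{onepoint}) if $\mu>0$ and, by symmetry, by the same formula with $L''_-$ if $\mu<0$. Since $\mu$ is affine in $\theta$ and takes both signs, $v$ is not affine in $\theta$. This proves (b).

\emph{Step 2: condition \textbf{(L3)}.}
Suppose that \textbf{(L2)} holds and \textbf{(L3)} fails. Then there are smooth pairs $(y_n,t_n)$ with $t_n\to t_0\in\R$ such that
\[
D_n(s):=D(y_n,t_n,s),\qquad a_n:=L''_+(y_n,t_n),\qquad M_n:=\sup_{s>0}D_n(s)
\]
satisfy $a_n<\infty$ and $M_n/(1+a_n)\to\infty$. Each $M_n$ is finite, because $a_n<\infty$ and $D_n(s)\le2|L|_1/s$. Take $\lambda$ and $c$ as in Lemma~\ref{probe}, and put
\[
\zeta:=\frac{c^2}{8\Lambda},\qquad\pi_n:=\frac{\zeta}{M_n}.
\]
We pass to a subsequence, and choose numbers $1=\rho_0>\rho_1>\cdots$ tending to $0$, such that $|t_n-t_0|\le c$, $\pi_n\le2^{-n}c$ and
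\begin{equation}\label{scales}
\pi_nD_n(s)\le2^{-n}\zeta\qquad\text{for all $s>0$ outside }]\rho_n,\rho_{n-1}[.
\end{equation}
This is done recursively. Given $\rho_{n-1}$, take the $n$-th pair so far along the original sequence that the first two requirements hold, $a_n<2^{-n}M_n$, and $2|L|_1/\rho_{n-1}\le2^{-n}M_n$. Then take $\rho_n\le\rho_{n-1}/2$ so small that $D_n\le2^{-n}M_n$ on $]0,\rho_n]$. The intervals in (\ref{scales}) are disjoint and $\pi_nD_n\le\zeta$, so
\begin{equation}\label{total}
\sum_n\pi_nD_n(s)\le2\zeta\qquad\text{for all }s>0.
\end{equation}

Apply Lemma~\ref{probe} with $N=\N$ and $Q=\delta_{z_+}$. Proposition~\ref{stability} and (\ref{mono}) give $d_{n,\eps}\le\Lambda D_n(\eps\Lambda)$. By (\ref{key}) and (\ref{total}), for all small $\eps$ and all $m$,
\[
h_\eps(x_m)\ge c-\frac{2\zeta\Lambda}{c}-o(1)=\frac{3c}4-o(1)>\frac c2 .
\]
Using (\ref{mono}) again, we obtain for all small $\eps$ and all $n$
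\begin{equation}\label{sandwich}
0\le\frac c2\,D_n\Big(\frac{\eps c}2\Big)\le d_{n,\eps}\le\Lambda D_n(\eps\Lambda).
\end{equation}

Assume that $h_\eps(x_n)$ converges for every $n$, say to $v_n\in[c/2,\Lambda]$. Then $d_{n,\eps}\to a_nv_n$ by (\ref{mono}). By (\ref{key}) with $m=1$, the sum
\[
S(\eps):=\sum_n\pi_nK_{1n}d_{n,\eps}
\]
has a limit as $\eps\searrow0$. We evaluate it along two sequences.

For $\eps=\rho_j/\Lambda$ with $j$ large, the $n$-th term lies between $0$ and $2^{-n}\zeta\Lambda/c$, by (\ref{scales}) and (\ref{sandwich}). Dominated convergence gives
\[
\lim_{j\to\infty}S(\rho_j/\Lambda)=S_0:=\sum_n\pi_nK_{1n}a_nv_n<\infty.
\]
Next choose $s_j>0$ with $D_j(s_j)\ge M_j/2$. Then $s_j\le4|L|_1/M_j\to0$. For $\eps=2s_j/c$ with $j$ large, the $j$-th term of $S(\eps)$ is at least $c^2\zeta/4$ by (\ref{sandwich}). All terms are nonnegative, so for each fixed $n_0$
\[
\liminf_{j\to\infty}S(2s_j/c)\ge\sum_{n\le n_0}\pi_nK_{1n}a_nv_n+\frac{c^2\zeta}4.
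\]
As $n_0\to\infty$, the right-hand side tends to $S_0+c^2\zeta/4>S_0$. This is a contradiction. Hence $h_\eps(x_n)$ fails to converge for some $n$.

\emph{Step 3: condition \textbf{(L1)}.}
It remains to show that \textbf{(L2)} and \textbf{(L3)}, which concern only smooth pairs, imply \textbf{(L1)}. Suppose that the interval $\partial L(y,t^*)$ has length $J>0$, and let $T:=|t^*|+1$. For almost every $t\in\,]t^*-1,t^*[$, the pair $(y,t)$ is smooth and $L''_+(y,t)$ is the derivative at $t$ of the right derivative of $L(y,\cdot)$. The latter is bounded and monotone, so $L''_+(y,\cdot)$ is integrable over this interval. But \textbf{(L3)} gives
\[
C_T\big(1+L''_+(y,t)\big)\ge D(y,t,t^*-t)\ge\frac{J}{t^*-t},
\]
and the right-hand side is not integrable. This completes the proof of (a).
\end{proof}

If the kernel is allowed to vary, \textbf{(L0)} can be removed. We only have to exclude losses for which $t=0$ minimizes every $L(y,\cdot)$. For such a loss $L^*\ge0$, so all SVMs and all influence functions are zero.

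\begin{cor}[Characterization]\label{characterization}
Let $L$ be a convex Lipschitz loss with $0\notin\partial L(y,0)$ for some $y$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $L$ fulfils \textbf{(L1)} to \textbf{(L3)}.
\item[(ii)] For all input spaces, regions, weights, kernels and regularization parameters, all admissible $P$ and all $Q$, the influence function $\IF^{comp}(Q;P)$ exists as a uniform limit.
\item[(iii)] For $B=1$, all compact metric input spaces, continuous kernels and $\lambda>0$, all discrete $P$ and all atoms $z$ of $P$, the influence function $\IF^{comp}(\delta_z;P)$ exists as a pointwise limit at the atoms of $\PX$.
\end{itemize}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{characterization}]
Theorem~\ref{existence} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. On the output space $\Y\times\{-1,1\}$ consider the loss $\tilde L((y,\tau),t):=L(y,\tau t)$. It fulfils \textbf{(L0)} and violates one of \textbf{(L1)} to \textbf{(L3)}. Theorem~\ref{necessity} gives a counterexample for $\tilde L$ and a Gaussian kernel $k$ on $[-1,1]$, with RKHS $H$.

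Now regard $\tau$ as a part of the input. The kernel $\tau\tau'k(x,x')$ on $[-1,1]\times\{-1,1\}$ is continuous. Its RKHS consists of the functions $(x,\tau)\mapsto\tau f(x)$, $f\in H$, with norm $\|f\|_H$. The regularized risk of such a function under $L$ equals that of $f$ under $\tilde L$. So the same distribution contradicts (iii).
\end{proof}

\begin{bsp}\label{losses}
We take $\Y=\R$ for regression and $\Y=\{-1,1\}$ for classification. In (b), (d) and (e), $\psi$ is normalized by $\psi(0)=0$.
\begin{itemize}
\item[(a)] If $L'(y,\cdot)$ is Lipschitz continuous uniformly in $y$ and has one-sided derivatives everywhere, then \textbf{(L1)} to \textbf{(L3)} hold. This covers all losses of Proposition~\ref{known}. It also covers Huber's loss, given by $L'(y,t)=\max\{-1,\min\{t-y,1\}\}$, and the quadratically smoothed hinge and pinball losses. For these three losses the influence function exists for every admissible distribution, but it is not always linear.

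\item[(b)] Let $0<\alpha<1$ and $L(y,t)=\psi(t-y)$ with $\psi'(r)=\operatorname{sign}(r)\min\{|r|^\alpha,1\}$. The second derivative is unbounded, yet \textbf{(L1)} to \textbf{(L3)} hold. Only \textbf{(L3)} needs an argument. At $r=0$ we have $L''_\pm=\infty$. The slope of $\psi'$ between $r\ne0$ and any other point is at most $C|r|^{\alpha-1}$, where
\[
C:=\sup_{u\ne1}\frac{\operatorname{sign}(u)|u|^\alpha-1}{u-1}<\infty.
\]
This bound equals $C\psi''(r)/\alpha$ for $0<|r|<1$ and is at most $C$ for $|r|\ge1$.

\item[(c)] The hinge loss, the pinball loss and the $\epsilon$-insensitive loss violate \textbf{(L1)}.

\item[(d)] The classification loss $L(y,t)=\psi(1-yt)$ with $\psi'(r)=\min\{(r^+)^\alpha,1\}$, $0<\alpha<1$, is a one-sided version of (b). It fulfils \textbf{(L1)} and \textbf{(L2)} but not \textbf{(L3)}. Indeed, $\psi''(r)=0$ for $-1<r<0$, while the slope of $\psi'$ between $r$ and $-r$ is $|r|^{\alpha-1}/2$.

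\item[(e)] Let $L(y,t)=\psi(t-y)$ with $\psi$ even. On $[0,\infty[$, let $\psi''$ be a sum of nonnegative $C^\infty$ bumps with support in $[n,n+n^{-3}]$ and integral $n^{-2}$, $n\ge2$. This loss is convex, Lipschitz continuous and infinitely differentiable. It violates \textbf{(L3)}, because $L''(-n,0)=0$ and $D(-n,0,n^{-3})=n$.
\end{itemize}
The losses in (c), (d) and (e) fulfil \textbf{(L0)}. For each of them, every Gaussian kernel and every sufficiently small regularization parameter, there is thus a distribution at which the influence function does not exist.
\end{bsp}

\citet{Dumpert19} mentions extensions to non-smooth losses without carrying them out for localized SVMs. Part (c) shows that they are impossible in general without assumptions on the distribution.

We turn to the size of the influence function. Once existence is known, the bounds follow quickly from Proposition~\ref{stability}.

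\begin{thm}[Upper bound]\label{upperbound}
Let $L$ fulfil \textbf{(L1)} to \textbf{(L3)}. For all admissible $P$, all $Q$ and all $x\in\X$,
\begin{align}
|\IF^{reg}(Q;P)(x)|&\le\sum_{b:\,q_b>0}w_b(x)\,\Lambda_b,\label{boundreg}\\
|\IF^{comp}(Q;P)(x)|&\le\sum_{b=1}^B\frac{q_b}{p_b}\,w_b(x)\,\Lambda_b,\label{boundsup}\\
\|\IF^{comp}(Q;P)\|_{L^1(\PX)}&\le\sum_{b=1}^Bq_b\,\|w_b\|_\infty\,\Lambda_b.\label{boundmean}
\end{align}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{upperbound}]
Each $\IF_b$ is a uniform limit of local difference quotients, so $\|\IF_b\|_\infty\le\Lambda_b$ by Proposition~\ref{stability}. Inserting this into (\ref{formula}) gives (\ref{boundreg}) and (\ref{boundsup}). Integrating (\ref{boundsup}) and using $\int w_b\,d\PX\le p_b\|w_b\|_\infty$ gives (\ref{boundmean}).
\end{proof}

\begin{bsp}\label{sharp}
All three bounds are attained. Let $\X=\R^d$, and take Gaussian kernels and Huber's loss, so that $\Lambda_b=1/\lambda_b$. Let $P=\PX\otimes\delta_{-M}$ and $Q=\QX\otimes\delta_M$ with $M>1+\max_b\Lambda_b/2$. For every value $t$ of a local SVM, Proposition~\ref{stability} gives $L'(-M,t)=1$, $L'(M,t)=-1$ and $L''_\pm(-M,t)=0$. Minimizing (\ref{G}) yields
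\begin{equation}\label{explicit}
\IF_b(x)=\frac1{2\lambda_b}\int k_b(x,x')\,d(P_b+Q_b)(x',y').
\end{equation}
Suppose that each $\X_b$ has a point $x_b$ which lies in no other region, and take $\PX=\sum_bp_b\delta_{x_b}$ and $\QX=\sum_bq_b\delta_{x_b}$. Then $\IF_b(x_b)=\Lambda_b$ whenever $q_b>0$. So equality holds in (\ref{boundreg}) and (\ref{boundsup}) at every $x_b$, and in (\ref{boundmean}). For arbitrary regions, an arbitrary admissible marginal $\PX$ and $\QX=\delta_x$, formula (\ref{explicit}) shows that (\ref{boundsup}) is attained at $x$ up to a factor of $2$.

For the logistic regression loss we have $L'(y,t)=\tanh((t-y)/2)$. As $M\to\infty$, the three derivatives above tend to $1$, $-1$ and $0$, uniformly for bounded $t$. Hence (\ref{explicit}) and its consequences hold in the limit.
\end{bsp}

We compare these bounds with Proposition~\ref{known}. The right-hand side of (\ref{boundreg}) is at most half of the earlier bound. It is also at most $\max_b\Lambda_b$, so it does not grow with the number of regions. For a partition with equal $\Lambda_b$, the gain is a factor of $2B$.

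For $\IF^{comp}$, the factor $1/p_b$ in (\ref{boundsup}) cannot be omitted. In Example~\ref{sharp} take the logistic loss, $B=2$, $\lambda_1=\lambda_2=\lambda$ and $Q=\delta_{(x_1,M)}$. The influence function at the atom $x_1$ tends to $1/(p_1\lambda)$, which exceeds $2\sum_b\lambda_b^{-1}$ as soon as $p_1<1/4$. The bound in \citet[Theorem~3.5]{Dumpert19} must therefore be read as a statement about $\IF^{reg}$. For $\IF^{comp}$, a distribution-free bound does hold in the mean: if every point lies in at most $m$ regions, then $\sum_bq_b\le m$, and the right-hand side of (\ref{boundmean}) is at most $m\max_b\Lambda_b$.

\section{Summary}\label{summary}

We have characterized the convex Lipschitz losses for which global and localized SVMs have an influence function at every distribution. The characterization consists of three conditions which can be checked from the loss alone. They require neither continuity nor boundedness of the second derivative, and the existence theorem needs no topology on the input space. Under these conditions the influence function is bounded, with sharp constants. Its mean size is controlled by the overlap of the regions rather than by their number, whereas its pointwise size can be inversely proportional to the probability of the contaminated region. The regions were held fixed throughout; the effect of contamination on the regionalization itself has not been considered.

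\end{document}
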